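# Frame Averaging as an Orbit Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to give a neural network a symmetry is to average it over a few input-dependent group elements, called a frame. The Frame Averaging theorem of Puny et al. (2022) says that the result is exactly equivariant whenever the frame is. It is usually regarded as a generalization of group averaging, and proved by redoing the group averaging computation with an index set that moves with the input. We show that it is an instance of the classical construction: a frame average is the sum over the *whole* group of the translates of one function, the backbone times a scalar cutoff. This gives a three-sentence proof for arbitrary groups, stabilizers and backbones. The extension to a second symmetry then needs no further computation.

## 1 Introduction

When the target of a learning problem respects a group of symmetries $G$, one would like the model to respect it too. The oldest method is to add up the translates of an arbitrary function $\Theta$:

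$$\sum_{g\in G} g\cdot\Theta,\qquad\text{where}\quad (g\cdot\Theta)(X)=g\,\Theta(g^{-1}X). \tag{1}$$

This *orbit sum* is equivariant because the group permutes its terms. For finite $G$, dividing by $|G|$ gives group averaging (Yarotsky, 2022). Puny et al. (2022) avoid the cost of this sum by averaging a backbone $\Phi$ only over a finite set $\mathcal F(X)\subset G$. Their main theorem (Theorem 1 below) states that the resulting function $\langle\Phi\rangle_{\mathcal F}$ is equivariant provided $\mathcal F(gX)=g\mathcal F(X)$.

Our observation is that the frame can be absorbed into the backbone. Let $\chi(X)$ be the weight that the average at $X$ gives to the identity element. Then the weight it gives to any $g$ is $\chi(g^{-1}X)$, so $\langle\Phi\rangle_{\mathcal F}$ is exactly the orbit sum (1) with $\Theta=\chi\Phi$.

The usual proof can already be compressed into one display, and we do not claim to use fewer symbols than that display. The simplification is in the structure of the argument. There is no change of variables in a sum over a frame. All that the theorem adds to (1) is one identity between scalars, which involves neither the backbone nor the output space. Section 4 compares the proofs.

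## 2 Frame Averaging

Theorems 1–4 are numbered as in Puny et al. (2022), to whom they are due, apart from formula (4). All proofs are in Appendix A, and none relies on a cited result.

### 2.1 Function symmetrization by a cutoff

Let $G$ be any group, with identity $e$ and representations $\rho_1,\rho_2$ on real vector spaces $V,W$. We abbreviate $\rho_1(g)X$ and $\rho_2(g)Z$ to $gX$ and $gZ$. A function $\Theta:V\to W$ is *equivariant* if $\Theta(gX)=g\Theta(X)$ for all $g,X$, that is, if $g\cdot\Theta=\Theta$ for all $g$. *Invariance* is the case $W=\mathbb R$ with the trivial action.

The operation in (1) is the usual action on functions, so $h\cdot(g\cdot\Theta)=(hg)\cdot\Theta$. Our sums of functions have finitely many nonzero terms at each point. The action passes through such sums because $\rho_2(h)$ is linear.

**Definition 1.** A *frame* assigns to each $X\in V$ a nonempty set $\mathcal F(X)\subset G$. It is *equivariant* if $\mathcal F(gX)=g\mathcal F(X)$ for all $g,X$.

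As in Puny et al. (2022), frames are taken to be finite wherever we average over them. The *frame average* of $\Phi:V\to W$ is

$$\langle\Phi\rangle_{\mathcal F}(X)=\frac1{|\mathcal F(X)|}\sum_{g\in\mathcal F(X)}g\,\Phi(g^{-1}X). \tag{2}$$

We define the *cutoff* of the frame by

$$\chi(X)=\frac{\mathbf 1[e\in\mathcal F(X)]}{|\mathcal F(X)|}. \tag{3}$$

**Theorem 1 (Frame Averaging).** *For every equivariant frame $\mathcal F$ and every function $\Phi:V\to W$,*

$$\langle\Phi\rangle_{\mathcal F}=\sum_{g\in G}g\cdot(\chi\Phi), \tag{4}$$

*and this function is $G$-equivariant. In particular, $\langle\phi\rangle_{\mathcal F}$ is $G$-invariant for every $\phi:V\to\mathbb R$.*

For example, let $G=\{\pm1\}$ act on $V=W=\mathbb R$ by multiplication, with $\mathcal F(x)=\{\operatorname{sign}x\}$ for $x\ne0$ and $\mathcal F(0)=G$. Then $\chi$ is the Heaviside function with $\chi(0)=\frac12$. Formula (4) reads $\chi(x)\Phi(x)-\chi(-x)\Phi(-x)$, which is visibly odd.

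We make three remarks on scope. First, $G$ may be uncountable or noncompact, since at most $|\mathcal F(X)|$ terms of (4) are nonzero at $X$. Second, the proof uses only that $V$ is a set with a $G$-action. Hence $V$ may be replaced by the invariant subset on which a given frame is defined and finite. Third, affine actions on $W$ are covered by homogeneous coordinates: such an action is linear on $W\oplus\mathbb R$, and the frame average of $(\Phi,1)$ is $(\langle\Phi\rangle_{\mathcal F},1)$.

**Keeping a second symmetry.** A backbone often has a symmetry $H$ of its own, such as permutation equivariance. In (4) this symmetry is present in each term separately.

**Theorem 2 (Second symmetry).** *Let $H$ have representations on $V$ and $W$ that commute with those of $G$. Let $\mathcal F$ be $G$-equivariant and satisfy $\mathcal F(hX)=\mathcal F(X)$ for all $h\in H$ and $X\in V$. If $\Phi$ is $H$-equivariant, then $\langle\Phi\rangle_{\mathcal F}$ is $G\times H$-equivariant. In particular, if $\phi:V\to\mathbb R$ is $H$-invariant, then $\langle\phi\rangle_{\mathcal F}$ is $G\times H$-invariant.*

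**Right actions.** Suppose instead that $\mathcal F(gX)=\mathcal F(X)g^{-1}$ and that one averages $g^{-1}\Phi(gX)$ over $g\in\mathcal F(X)$. This is (2) for the equivariant frame $X\mapsto\mathcal F(X)^{-1}$, so the same results apply.

**Stabilizers.** Write $G_X=\{g:gX=X\}$, and let $S_{\mathcal F}=\{Y:e\in\mathcal F(Y)\}$. For a finite frame, $S_{\mathcal F}$ is the set where $\chi\ne0$.

**Theorem 3.** *If $\mathcal F$ is equivariant, then $\mathcal F(X)$ is a disjoint union of cosets $G_Xg$, all of the same size, one for each point of $GX\cap S_{\mathcal F}$.*

### 2.2 Expressive power

Suppose $W$ is normed, and put $\|\Theta\|_A=\sup_{X\in A}\|\Theta(X)\|$. For a set $K\subset V$ on which $\mathcal F$ is finite, let $K_{\mathcal F}=\{g^{-1}X:X\in K,\ g\in\mathcal F(X)\}$.

**Theorem 4 (Expressive power).** *Let $\mathcal F$ be equivariant, and let $c>0$ satisfy $\|\rho_2(g)\|_{\rm op}\le c$ for all $X\in K$ and $g\in\mathcal F(X)$. Then for every equivariant $\Psi$ and every $\Phi$,*

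$$\|\Psi-\langle\Phi\rangle_{\mathcal F}\|_K\le c\,\|\Psi-\Phi\|_{K_{\mathcal F}}.$$

Taking the infimum over $\Phi$ in a hypothesis class gives the original formulation. We include this theorem for completeness, and its proof is that of Puny et al.

## 3 Model instances

The set $S_{\mathcal F}$ determines the frame, and it can be chosen freely. This correspondence is known (see Section 4). It lets us read off the cutoffs of the two frames used by Puny et al.

**Proposition 1.** *If $S\subset V$ meets every orbit, then $\mathcal F_S(X)=\{g:g^{-1}X\in S\}$ is an equivariant frame, possibly infinite. Every equivariant frame $\mathcal F$ equals $\mathcal F_S$ for $S=S_{\mathcal F}$.*

### 3.1 Point clouds, Euclidean motions

Let $g=(R,t)\in E(d)$ act on $X\in\mathbb R^{n\times d}$ by $gX=XR^T+\mathbf 1t^T$. Restrict to the invariant set of clouds whose covariance matrix has simple spectrum. Let $S$ consist of the centered clouds whose covariance is diagonal with increasing entries.

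The cloud $g^{-1}X=(X-\mathbf 1t^T)R$ lies in $S$ exactly when $t$ is the centroid of $X$ and $R=[\pm v_1,\dots,\pm v_d]$. Here the $v_i$ are unit eigenvectors of the covariance of $X$, in increasing order of eigenvalue. Thus $\mathcal F_S$ is the PCA frame, and its cutoff is $2^{-d}$ on $S$ and zero elsewhere.

### 3.2 Graphs, permutations

For an undirected graph $X$ on $n$ nodes, let $M(X)$ have as columns the diagonals of the orthogonal projections onto the Laplacian eigenspaces, in increasing order of eigenvalue. Relabeling the nodes permutes the rows of $M(X)$ in the same way. Let $S$ consist of the graphs for which these rows are lexicographically sorted.

Then $\mathcal F_S(X)^{-1}$ is the set of permutations that sort $M(X)$, which is the sorting frame in the right-action convention. If the distinct rows of $M(X)$ have multiplicities $n_1,\dots,n_r$, the cutoff is $1/(n_1!\cdots n_r!)$ for $X\in S$ and zero otherwise.

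## 4 Previous works

**Proofs of the Frame Averaging theorem.** The shortest earlier proof we know is the original one, which is also the one given recently by Zhou et al. (2026, §4.4). It substitutes $g=hu$:

$$\langle\Phi\rangle_{\mathcal F}(hX)=\frac{1}{|h\mathcal F(X)|}\sum_{g\in h\mathcal F(X)}g\,\Phi(g^{-1}hX)=\frac1{|\mathcal F(X)|}\sum_{u\in\mathcal F(X)}hu\,\Phi\big((hu)^{-1}hX\big)=h\langle\Phi\rangle_{\mathcal F}(X).$$

This computation tracks the index set, the normalization, the argument of the backbone and the output action together. Puny et al. carry it out again, with two groups, to obtain Theorem 2. In (4) the index set is fixed and the normalization is part of the function being translated. Both theorems can therefore be read off the one formula.

Other derivations pass through more general frameworks. These include equivariant distributions on $G$ (Kim et al., 2023), weighted frames (Dym et al., 2024), and symmetrisation in Markov categories followed by an expectation (Cornish, 2024). Kaba et al. (2023) study frames with one element. Dym et al. present group averaging as the special case of a maximal frame. We have not seen the reverse reduction (4) in this literature.

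**Frames and canonical forms.** Proposition 1 is a set-valued version of the construction of a moving frame from a cross-section (Fels and Olver, 1999). It is essentially the equivalence between frames and orbit canonicalizations of Ma et al. (2024), who also give the count in Theorem 3; see also Lin et al. (2024) and Shumaylov et al. (2024). That equivalence writes an *invariant* frame average as a mean over an invariant set of inputs. Formula (4) keeps the sum indexed by the group, so it handles equivariant outputs as well, with no separate treatment of stabilizers.

**Cutoff functions.** The device we use is classical. Sums of the form (1) over infinite groups go back to Poincaré series. Multiplying by a function whose translates sum or integrate to one is the standard way to average over a noncompact group acting properly (Bourbaki, 1963, Ch. VII, §2; Tu, 1999). Its algebraic counterpart is the condition $\sum_g g\alpha g^{-1}=\mathrm{Id}$ of Higman (1954), with $\alpha$ here being multiplication by $\chi$. Our contribution is to recognize an equivariant frame as such a cutoff and to prove the theorem that way.

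## 5 Conclusions

A frame average is the orbit sum of a cut-off backbone. The resulting proof has two steps, and there is little left to remove from either. The first says that the weight of $g$ at $X$ depends only on $g^{-1}X$. By Proposition 1, this is equivalent to the hypothesis that the frame is equivariant. The second says that an orbit sum is fixed by the group. For finite $G$, this is the case $V=\{0\}$, $\mathcal F(0)=G$ of the theorem itself.

## A Proofs

### A.1 Proof of Theorem 1

The set $\mathcal F(g^{-1}X)=g^{-1}\mathcal F(X)$ has $|\mathcal F(X)|$ elements and contains $e$ exactly when $g\in\mathcal F(X)$, so

$$\chi(g^{-1}X)=\frac{\mathbf 1[g\in\mathcal F(X)]}{|\mathcal F(X)|}.$$

This is the coefficient of $g\,\Phi(g^{-1}X)$ in (2), so $\langle\Phi\rangle_{\mathcal F}=\sum_{g\in G}g\cdot(\chi\Phi)$, with finitely many nonzero terms at each point. Each $h\in G$ permutes the terms of this sum by $g\mapsto hg$, and therefore fixes it. ∎

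### A.2 Proof of Theorem 2

The cutoff $\chi$ is $H$-invariant because $\mathcal F$ is, so $H$ fixes $\chi\Phi$. Since the actions commute, $H$ fixes every term $g\cdot(\chi\Phi)$ of (4), and hence the sum, which $G$ fixes by Theorem 1. ∎

### A.3 Proof of Theorem 3 and Proposition 1

For any equivariant frame, finite or not,

$$g\in\mathcal F(X)\iff e\in\mathcal F(g^{-1}X)\iff g^{-1}X\in S_{\mathcal F}.$$

This is the second assertion of Proposition 1. It says that $\mathcal F(X)$ is the preimage of $S_{\mathcal F}$ under the map $g\mapsto g^{-1}X$ from $G$ onto $GX$. The fibers of this map are the cosets $G_Xg$, each of size $|G_X|$, which proves Theorem 3.

For the first assertion of Proposition 1, $\mathcal F_S(X)$ is nonempty because $S$ meets $GX$, and

$$g\in\mathcal F_S(hX)\iff(h^{-1}g)^{-1}X\in S\iff g\in h\mathcal F_S(X).\qquad∎$$

### A.4 Proof of Theorem 4

Let $X\in K$. Equivariance gives $\Psi(X)=g\,\Psi(g^{-1}X)$ for every $g$. Hence $\Psi(X)-\langle\Phi\rangle_{\mathcal F}(X)$ is the mean of the vectors $g\,(\Psi-\Phi)(g^{-1}X)$ over $g\in\mathcal F(X)$. Each has norm at most $c\,\|\Psi-\Phi\|_{K_{\mathcal F}}$, and so does their mean. ∎
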